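# PRISM-Newton: Sharp Iteration Counts for Residual Fitting in the Matrix Square Root Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

PRISM-Newton (Yang et al., 2026) modifies the Denman–Beavers (DB) Newton iteration for the matrix square root by choosing each coefficient to minimize the Frobenius norm of the next residual. We ask what this choice does to the number of iterations. We prove that the method converges for every matrix with no eigenvalue on $(-\infty,0]$, and that it can be exponentially faster or exponentially slower than DB Newton. Consider $n\times n$ inputs on which DB Newton needs at most $N$ iterations. On normalized positive definite inputs, PRISM-Newton is never slower, and its worst-case count is $\Theta(\min\{N,n,\log n+\log N\})$. On square Wishart matrices it matches the best scaled Newton iteration up to an additive constant. On normal inputs, its worst-case slowdown factor is $\Theta(n/\log n)$, and its worst-case count over all dimensions is $2^{\Theta(N)}$. The exponential slowdown affects every line search that keeps the residual below its initial value. A simple safeguard removes it.

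## 1 Introduction

Square roots and inverse square roots of matrices are needed in preconditioned optimization, statistics and control. A classical way to compute both is the DB Newton iteration (Denman and Beavers, 1976; Cheng et al., 2001). Its convergence is ultimately quadratic, but the length of its initial phase is proportional to the logarithm of the condition number.

The PRISM framework of Yang et al. (2026) aims to shorten such initial phases without spectral bounds. It frees one coefficient of an iteration and fits it by minimizing the next residual. The DB Newton instance, PRISM-Newton, is especially attractive because the exact fit costs only $O(n^2)$ operations. Yang et al. run it on symmetric inputs, with no constraint on the coefficient, and observe a clear acceleration. Their convergence theorems concern the cubic Newton–Schulz iteration and do not cover this method.

Since the classical coefficient is one of the candidates, each fitted step reduces the residual at least as much as a Newton step from the same point. This says little about the whole trajectory. **If DB Newton needs $N$ iterations, how many does PRISM-Newton need?** Table 1 gives the answer.

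**Table 1.** Iterations needed to reach residual $1/2$ in spectral norm. Worst cases are over inputs on which DB Newton needs at most $N$ iterations. Logarithms have base 2.

| Inputs | PRISM-Newton | Theorem |
|---|---|---|
| Positive definite, norm at most 1 | $\Theta(\min\{N,\,n,\,\log n+\log N\})$ | 2 |
| Square Wishart, norm 1 | $\log\log n+O(1)$, while $N=\log n+O(1)$ | 3 |
| Normal, $N\ge52\log n$ | $\Theta(nN/\log n)$ | 4 |
| Normal, any dimension | $2^{\Theta(N)}$ | 4, 5 |
| Nonnormal | finite, but unbounded already for $n=3$, $N=2$ | 1, 5 |

**Contributions.**

- **Global convergence.** The fitted coefficient needs no interval constraint, even for nondiagonalizable inputs.
- **Sharp acceleration.** On positive definite inputs, the dependence on the condition number becomes doubly logarithmic. The accompanying $\log n$ term is necessary in the worst case and absent for Wishart matrices.
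- **Sharp slowdown.** We prove matching upper and lower bounds for normal inputs, and show that fast convergence can require the residual to grow temporarily.
- **A safeguard.** Switching the fit off at a computable time keeps the doubly logarithmic bounds and removes the slowdown.

## 2 Related Work

**Scaled Newton and Zolotarev iterations.** Newton iterations for the sign, polar factor and square root are traditionally accelerated by scaling (Kenney and Laub, 1992; Higham, 2008, Chapters 5, 6 and 8). Coefficients computed from bounds on the extreme eigenvalues give a doubly logarithmic count, which is optimal on an interval (Byers and Xu, 2008; Nakatsukasa and Freund, 2016; Gawlik, 2019). We use this count as a benchmark for a rule that sees only residuals. The Cayley transform and the interval estimates below come from this literature. Our $O(n)$ bound resembles the finite termination argument of Barraud (1979).

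**Newton's method with line search.** Benner and Byers (1998) and Higham and Kim (2001) developed exact line searches for Riccati and quadratic matrix equations. They minimize the residual of the equation, whereas PRISM-Newton minimizes a relative residual. Shea and Schmidt (2024) study exact searches in convex optimization. It is known that residual tests can force short Newton steps (Ascher and Osborne, 1987), and Theorem 5(b) is an instance of this effect. We know of no earlier matching iteration bounds for a residual-minimizing square root or sign iteration.

**Polynomial iterations in machine learning.** Amsel et al. (2025) and Grishina et al. (2025) optimize Newton–Schulz coefficients for a given interval. Topollai and Choromanska (2026) adapt them using spectral estimates. These methods are inverse-free, and their analyses do not apply to the rational iteration studied here.

## 3 The PRISM-Newton Iteration

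Throughout, $A\in\mathbb C^{n\times n}$ has no eigenvalue on $(-\infty,0]$, and $A^{1/2}$ is its principal square root. Arithmetic is exact. The letters $c$ and $C$ denote positive absolute constants.

> **PRISM-Newton** (Yang et al., 2026, Appendix A.2)
>
> 1. Start from $M_0=X_0=A$ and $Y_0=I$.
> 2. With $G_k=(1-\alpha_k)I+\alpha_kM_k^{-1}$, set
> $$X_{k+1}=X_kG_k,\qquad Y_{k+1}=Y_kG_k,\qquad M_{k+1}=M_kG_k^2,$$
> where $\alpha_k\in\mathbb R$ minimizes $\|I-M_{k+1}\|_F$.

DB Newton is the choice $\alpha_k=1/2$. Let $R_k=I-M_k$. We write $T_\varepsilon(A)$ for the first $k$ at which PRISM-Newton has $\|R_k\|_2\le\varepsilon$, and $T=T_{1/2}$. The corresponding count for DB Newton at tolerance $1/2$ is $N=N(A)$.

For a nonsingular iterate $M\ne I$, define
$$W_0=\|M-I\|_F^2,\qquad W_1=\operatorname{Re}\langle M-I,\,I-M^{-1}\rangle_F,\qquad W_2=\|I-M^{-1}\|_F^2 .$$

**Lemma 1.** *The cubic*
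$$P(t)=W_2t^3+W_1(t^2-t)-W_0$$
*has exactly one positive root $t$. The value $\alpha=t/(1+t)$ minimizes the next residual over $\mathbb R$. It is the only minimizer unless the minimum is zero.*

We always take this minimizer, and we take $t=1$ if $M=I$. The tie rule matters: for $A=I/4$, the other minimizer $\alpha=-1$ returns $-A^{1/2}$.

Put $S_k=A^{1/2}Y_k$. Then $M_k=S_k^2$ and $X_k=A^{1/2}S_k$, and
$$S_0=A^{1/2},\qquad S_{k+1}=f_{t_k}(S_k),\qquad f_t(x)=\frac{x+t/x}{1+t}.$$
Each $f_t$ preserves the open right half-plane, so the iteration is well defined. We denote the eigenvalues of $S_k$ by $x_{k,i}$, or by $x_i$ when $k$ is clear. For normal $A$,
$$P(t)=\sum_i w_i\left(\frac{t^3}{|x_i|^4}+(t^2-t)\operatorname{Re}x_i^{-2}-1\right),\qquad w_i=|x_i^2-1|^2. \tag{1}$$

Let $z(x)=(x-1)/(x+1)$, so that $1-|z(x)|^2=4\operatorname{Re}x/|x+1|^2$. The factorization $f_t(x)\mp1=(x\mp1)(x\mp t)/((1+t)x)$ gives
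$$z(f_t(x))=z(x)\,\frac{x-t}{x+t},\qquad \frac{1-|z(f_t(x))|^2}{1-|z(x)|^2}=1+\frac{t|x-1|^2}{|x+t|^2}. \tag{2}$$
Thus no step increases $|z|$, and a DB Newton step squares it.

**Theorem 1.** *For every $A$ with no eigenvalue on $(-\infty,0]$, PRISM-Newton satisfies $X_k\to A^{1/2}$ and $Y_k\to A^{-1/2}$. The sequence $\|R_k\|_F$ is nonincreasing and converges to zero at least quadratically.*

*Remark.* All proofs are in the appendix. The recurrence for $M_k$ also governs the polar iteration $Z_{k+1}=(1-\alpha_k)Z_k+\alpha_kZ_k^{-*}$, with $M_k=Z_k^*Z_k$, and the analogous sign iteration, with $M_k=Z_k^2$. Our iteration counts therefore apply to those problems too.

## 4 Positive Definite Inputs: Exponential Acceleration

### 4.1 The Worst Case

Suppose the smallest eigenvalue $\sigma$ of $S_k$ is tiny. A Newton step sends it to about $1/(2\sigma)$, and later steps roughly halve that value. The choice $t=\sigma$ instead sends it to 1 and leaves every eigenvalue above $\sqrt\sigma$. Residual fitting obtains this square-root improvement, apart from an overshoot bounded by a power of $n$.

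**Theorem 2.** *Let $\kappa\ge4$ and $\kappa^{-1}I\preceq A\preceq I$.*

*(a) At every iteration, $\|R_k\|_2$ is at most the corresponding residual of DB Newton.*

*(b) For $0<\varepsilon\le1/2$,*
$$T_\varepsilon(A)\le\log\log\kappa+\tfrac38\log n+\log\log(1/\varepsilon)+C.$$

*(c) The maximum of $T(A)$ over this class is $\Theta(\min\{n,\ \log\kappa,\ \log n+\log\log\kappa\})$.*

*Remark.* DB Newton needs $\frac12\log(1/\lambda_{\min}(A))+O(1)$ iterations. The $\log n$ lower bound comes from a power-law spectrum whose small eigenvalues are too rare to dominate the fit.

### 4.2 Wishart Spectra

One of the test inputs of Yang et al. is a square Wishart matrix. For such spectra the overshoot stays bounded.

**Theorem 3.** *Let $n\ge4$, $L\ge1$ and $0\prec A\preceq I$. Suppose the $j$-th smallest eigenvalue of $A^{1/2}$ lies in $[j/(Ln),\,Lj/n]$ for every $j$. Then, for $0<\varepsilon\le1/2$,*
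$$T_\varepsilon(A)\le\log\log n+\log\log(1/\varepsilon)+C(L).$$
*Conversely, every iteration $S_{k+1}=a_kS_k+b_kS_k^{-1}$ with $a_k,b_k>0$ and $S_0=A^{1/2}$ needs at least $\log\log n-C(L)$ steps to reach $\|I-S_k^2\|_2\le1/2$.*

*Remark.* Let $G$ be an $n\times n$ standard Gaussian matrix. Its $j$-th smallest singular value lies in $[cj/\sqrt n,\,Cj/\sqrt n]$ with probability at least $1-e^{-cj}$ (Szarek, 1991; Wei, 2017, Corollary 1.11). Also, $\Pr(\sigma_{\min}(G)\le\eta/\sqrt n)\le C\eta$ (Edelman, 1988). Take a union bound over $j\ge j_0$, and bound the first $j_0$ singular values by the smallest and the $j_0$-th. It follows that $A=G^TG/\|G\|_2^2$ meets the hypothesis with probability at least $1-\delta$, where $L$ depends only on $\delta$. Normalizing by a constant-factor upper estimate of $\|G\|_2^2$ also suffices.

## 5 Complex Spectra: Exponential Slowdown

### 5.1 The Worst Case for Normal Matrices

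Yang et al. assume symmetric inputs. DB Newton needs no such assumption, and by Theorem 1 the fitted method also converges without it. Its speed, however, changes completely.

If $x=\mathrm iy$ is purely imaginary, so is $f_t(x)$, and the residual has modulus $1+y^2$. Near the imaginary axis, minimizing the residual therefore pushes eigenvalues toward zero. Once one of them is small, $t$ must be tiny to control the term $t/x$. The other eigenvalues then barely move.

**Theorem 4.** *(a) For every normal $A$ with $n\ge2$,*
$$T(A)\le C\min\left\{\frac{nN(A)}{\log n},\ N(A)\,16^{N(A)}\right\}.$$

*(b) For every $n\ge32$ and $N_0\ge52\log n$, there is a real normal $A$ with $\|A\|_2\le1$ such that*
$$N(A)\le N_0\qquad\text{and}\qquad T(A)\ge\frac{c\,nN_0}{\log n}.$$

*Remark.* Part (a) converts the equation $P(t)=0$ into a decrease of a logarithmic potential. For part (b), we construct a trajectory backward in time, arranging for the eigenvalues to take turns forcing a short step.

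### 5.2 Fast Convergence Requires Residual Growth

The exponential slowdown is shared by inexact searches, and it occurs on explicit inputs.

**Theorem 5.** *Run the iteration with arbitrary coefficients $\alpha_k\in[0,1]$, and suppose $\|R_K\|_2\le1/2$.*

*(a) Let $m\ge16$ and $n=2m-1$. Let $A$ be real and normal, with eigenvalues $((1+\mathrm ij)/m)^2$ for the integers $|j|<m$. Then $N(A)\le\log m+4$. If $B\ge1$ and $\|M_k\|_2\le B$ for all $k\le K$, then*
$$K>\tfrac1{32}\sqrt{m/B}.$$
*In particular, if $\|R_k\|_F\le\|R_0\|_F$ for all $k\le K$, then $K\ge cn^{1/4}$.*

*(b) Let $A=I+aU$, where $U$ is the $3\times3$ upper shift matrix and $a\ge192$. DB Newton terminates exactly after two steps. If $\|R_k\|_F\le\|R_0\|_F$ for all $k\le K$, then $K\ge a/192$.*

*Remark.* The residual hypothesis covers exact search, Armijo backtracking, and searches that compare with the largest of several earlier residuals. It also covers coefficients planned with full knowledge of the spectrum. In (a), convergence in $O(\log n)$ steps requires an iterate of norm $\Omega(n/\log^2n)$, although $\|A\|_2\le1$.

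### 5.3 A Safeguard

The gains in Theorems 2(b) and 3 occur in the first few iterations. The matrix $A^{-1}$, which the first step computes anyway, tells us how many.

**Corollary 6.** *Let $\|A\|_2\le1$ and $k_0=\lceil\log\log(4\|A^{-1}\|_F)\rceil$. Use the fitted coefficient for $k<k_0$ and $\alpha_k=1/2$ afterward. This method converges to $A^{\pm1/2}$. It satisfies Theorem 2(a), Theorem 2(b) and the upper bound in Theorem 3. On normal inputs it reaches residual $1/2$ within*
$$N+k_0+2\le N+\log(2+N+\log n)+C$$
*iterations.*

## 6 Conclusion

Residual fitting preserves the global convergence of DB Newton, but it can change the iteration count exponentially in either direction. It is safe on normalized positive definite inputs and nearly optimal on Wishart spectra. For general spectra, the residual must sometimes be allowed to grow. We have not determined the best coefficient of $\log n$ in Theorem 2(b) or the constant in the exponent of $2^{\Theta(N)}$, and we have not analyzed rounding errors.

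## A Proofs

### A.1 Proof of Lemma 1 and a technical lemma

The next iterate $M'$ satisfies
$$M'-I=(1-\alpha)^2(M-I)-\alpha^2(I-M^{-1}). \tag{3}$$
The squared residual is therefore
$$\phi(\alpha)=W_0(1-\alpha)^4-2W_1\alpha^2(1-\alpha)^2+W_2\alpha^4 .$$
If $\alpha\notin[0,1]$, then $d=|\alpha|+|1-\alpha|>1$ and $\phi(|\alpha|/d)=\phi(\alpha)/d^4$. So the minimum is attained in $[0,1]$, and only there if it is positive.

We have $\phi'(0)<0<\phi'(1)$ and $\phi'(\alpha)=4(1-\alpha)^3P(\alpha/(1-\alpha))$. If $W_1\ge0$, Descartes' rule of signs shows that $P$ has exactly one positive root. If $W_1<0$, then $|W_1|\le\sqrt{W_0W_2}$ makes $\phi$ a convex combination of the strictly convex functions
$$W_0(1-\alpha)^4+W_2\alpha^4\qquad\text{and}\qquad\big(\sqrt{W_0}(1-\alpha)^2+\sqrt{W_2}\,\alpha^2\big)^2 .$$
Again the root is unique. ∎

**Lemma 7.** *The fitted parameter $t$ and the residual have the following properties.*

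1. *Replacing $M$ by $M^{-1}$ replaces $t$ by $1/t$ and leaves $M'$ unchanged.*
2. *If $\|M\|_2,\|M^{-1}\|_2\le B$, then $\max\{t,1/t\}\le2B^2$.*
3. *If $W_0\le W_2$, then $t\le(W_0/W_2)^{1/4}$.*
4. *If $M\succ0$, then $\min_ix_i\le t\le\max_ix_i$ and $t\le\max\{1,(W_0/W_2)^{1/3}\}$.*
5. *Let $A$ be normal and $\rho=\max_i|z(x_{0,i})|$. Then $w_i\ge|z(x_i)|^2$, and $\max_i|z(x_{k,i})|\le1/10$ implies $\|R_k\|_2\le1/2$. Moreover, $\rho^{2^N}\le1/2$ and $2^{-N-1}\le1-\rho\le2^{3-N}$.*

*Proof.* Part 1 follows by exchanging $\alpha$ and $1-\alpha$ in (3).

For part 2, we may thus assume $t\ge1$. Since $M-I=M(I-M^{-1})$, we have $W_0\le B^2W_2$ and $|W_1|\le BW_2$. Then $P(t)=0$ gives $t^3\le(B+B^2)t^2$, and $B\ge1$.

For part 3, let $\tau=(W_0/W_2)^{1/4}\le1$. Then $W_1\le\tau^2W_2$, so $P(\tau)\ge W_2(\tau^3+\tau^2(\tau^2-\tau)-\tau^4)=0$.

For part 4, the summands of (1) factor as $w_i(t^2/x_i^2-1)(t/x_i^2+1)$, which gives the first statement. The second follows from $W_1\ge0$.

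For part 5, use $|x^2-1|=4|z|/|1-z|^2$. This is at least $|z|$, and it is below $1/2$ when $|z|\le1/10$. DB Newton squares $z$, so $\rho^{2^N}\le1/2$, and $N\le k$ whenever $\rho^{2^k}\le1/10$. Now apply $1-2^k(1-\rho)\le\rho^{2^k}\le e^{-2^k(1-\rho)}$. ∎

### A.2 Proof of Theorem 1

Choose $\rho<1$ so that the closed disk $\Omega=\{x:|z(x)|\le\rho\}$ contains the spectrum of $S_0$ in its interior. Cauchy's integral formula gives a constant $C_A$ with
$$\|h(S_0)\|_2\le C_A\max_\Omega|h|$$
for every $h$ holomorphic in the right half-plane.

Let $F_k=f_{t_{k-1}}\circ\dots\circ f_{t_0}$. By (2), $F_k(\Omega)\subseteq\Omega$, so the matrices $M_k^{\pm1}=F_k(S_0)^{\pm2}$ are uniformly bounded. By Lemma 7(2), the $t_k$ lie in a compact subset of $(0,\infty)$. Hence there is $\beta<1$ with $|x-t_k|/|x+t_k|\le\beta$ for all $x\in\Omega$ and all $k$. By (2), $|z\circ F_k|\le\beta^k$ on $\Omega$. Thus $F_k\to1$ uniformly on $\Omega$, and $S_k\to I$.

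Comparing with $\alpha=0$ shows that $\|R_k\|_F$ is nonincreasing. Comparing with $\alpha=1/2$ gives $\|R_{k+1}\|_F\le\frac14\|M_k^{-1}\|_2\|R_k\|_F^2$. ∎

### A.3 Proof of Theorem 2

Let $[l_k,u_k]$ be the smallest interval containing 1 and the spectrum of $S_k$, and let $D_k=u_k/l_k$. With $J(y)=(y+1/y)/2$,
$$f_t(x)=\frac{2\sqrt t}{1+t}\,J\!\left(\frac x{\sqrt t}\right)\ge\min\{t,1/t\}^{1/2}\qquad(x>0). \tag{4}$$
Since $J(e^y)=\cosh y$, the function $\ln f_t(x)$ is 1-Lipschitz in $\ln x$.

**Part (a).** By Lemma 7(4), $t_k$ lies in $[l_k,u_k]$, and hence so does $\sqrt{t_k}$. Equation (4) and $f_t(1)=1$ give
$$D_{k+1}\le J(D_k). \tag{5}$$
For $k\ge1$, the DB Newton residual equals $J^{\circ k}(D_0)^2-1$. The fitted residual is at most $D_k^2-1$, and $J$ is increasing on $[1,\infty)$. This proves (a).

Since $z(J(D))=z(D)^2$, inequality (5) also gives, for every $k$,
$$T_\varepsilon\le k+\log D_k+\log\log(1/\varepsilon)+C. \tag{6}$$

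**Part (b).** We have $\|R_k\|_F\le\|R_0\|_F\le\sqrt n$, so $u_k\le H:=(1+\sqrt n)^{1/2}$. By (4), $1/l_{k+1}\le\max\{1/l_k,H\}^{1/2}$. Induction gives
$$1/l_k\le\max\{\kappa^{2^{-k-1}},\sqrt H\}.$$
At $k=\lceil\log\log\kappa\rceil$ we get $D_k\le2H^{3/2}\le Cn^{3/8}$. Apply (6).

**Part (c), upper bound.** Part (b), and (6) with $k=0$, give two of the three terms. For the third, note that by (2) an eigenvalue in $[1/H,H]$ stays there. If the smallest eigenvalue $\sigma$ is below $1/H$, then $t\ge\sigma$, so (2) gives $f_t(\sigma)\ge1$. This eigenvalue therefore enters $[1/H,H]$. Hence $D_n\le H^2$, and (6) gives $T=O(n)$.

**Part (c), lower bound.** Eigenvalues equal to 1 do not affect (1), so we may pad examples with them. The input $I/4$ has $T\ge1$. The next two claims thus give the lower bounds $c\min\{\log n,\log\kappa\}$ and $c\min\{n,\log\log\kappa\}$. Their average has the required order.

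**Claim 1.** *If $S_0$ has eigenvalues $2^{-j}$ with multiplicities $32^{r-j}$ for $1\le j\le r$, then $T\ge(r-1)/\log11$.*

*Proof.* By Lemma 7(1), we may start instead from $y_j=2^j$ without changing any later $M_k$. Put $y_0=1$. The Lipschitz property shows that $y_{j+1}\le2y_j$ at every iteration.

We show that $W_0\le1000W_2$ throughout. An eigenvalue $y\le2$ contributes at most 16 times as much to $W_0$ as to $W_2$. If some $y_j>2$, let $h$ be the first such index. Then $y_{h+i}\le2^{i+2}$, so the indices $j\ge h$ contribute at most
$$\sum_{i\ge0}32^{r-h-i}\cdot256\cdot16^i=512\cdot32^{r-h}$$
to $W_0$. Also $W_2\ge\frac9{16}32^{r-h}$. Hence $W_0\le(16+512\cdot16/9)W_2\le1000W_2$.

Lemma 7(4) now gives $t_k\le10$, so $f_{t_k}(y)\ge y/11$. After $k$ steps $y_r\ge2^r11^{-k}$, and the residual exceeds $1/2$ as long as this is at least 2. ∎

**Claim 2.** *Let $\eta=4^{-m}$. If $S_0$ has eigenvalues $\eta^{3^j}$ for $1\le j\le m$, then $T\ge m$.*

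*Proof.* We show by induction that $x_{k,j}/\eta^{3^j}\in[2^{-k},2^k]$ for $j\le m-k$. Assume this for some $k<m$. The smallest eigenvalue satisfies $\sigma\le2^k\eta^{3^{m-k}}\le1/(2m)$, so the residual exceeds $1/2$.

We have $W_0\le m$ and $W_2\ge\sigma^{-4}/2$. Lemma 7(3) gives $t_k\le2m\sigma\le1$. For $j\le m-k-1$, it follows that $t_k/x_{k,j}^2\le2m8^k\eta^{3^j}\le1$. The step therefore changes $x_{k,j}$ by a factor in $[1/2,2]$. ∎

Claim 1 needs dimension at most $32^r$ and $\kappa=4^r$. Claim 2 needs dimension $m$ and $\log\log\kappa=O(m)$. This completes the proof of Theorem 2. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Constants here depend only on $L$. Number the initial eigenvalues increasingly. Put $s_0=1/(Ln)$ and $s_{k+1}=\sqrt{t_k}$. We find $C_1\ge1$ such that, with $c_1=\min\{1/(12L^2),1/C_1\}$,
$$s_0,\dots,s_k\le c_1\quad\Longrightarrow\quad s_k\le t_k\le C_1s_k. \tag{7}$$

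Suppose the hypothesis holds at $k$ and the conclusion holds at all earlier indices. Write $s=s_k$, and note that $s\ge s_0$. All $x_{k,j}$ are at least $s$, by assumption if $k=0$ and by (4) otherwise. Thus $t_k\ge s$.

The earlier parameters satisfy $t_i\le t_{i+1}^2$ and $t_{k-1}=s^2$, so $\sum_{i<k}t_i\le2s^2\le1/2$. From $x/(1+t)\le f_t(x)\le x+t/x$ we first get $x_{i,j}\ge x_{0,j}/2$ for $i\le k$, and then
$$\max\left\{s,\frac j{2Ln}\right\}\le x_{k,j}\le x_{0,j}+\frac{4s^2}{x_{0,j}}.$$

At least $Lns/2$ indices $j$ lie in $[Lns,2Lns]\subseteq[1,n]$. For each of them, $x_{k,j}\le6L^2s\le1/2$. Hence $W_2\ge c_2ns^{-3}$, where $c_2>0$ does not depend on $C_1$. Furthermore, $W_0\le n$ and
$$W_1=\sum_j\left(x_{k,j}-\frac1{x_{k,j}}\right)^2\le W_0+\sum_j\max\left\{s,\frac j{2Ln}\right\}^{-2}\le\frac{(4L+1)n}{s}.$$
Therefore $P(C_1s)\ge n\,(c_2C_1^3-(4L+1)C_1-1)$, which is positive for large $C_1$. This proves (7).

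Let $k$ be the first index with $s_k>c_1$. Since $s_{i+1}\ge\sqrt{s_i}$ until then, $k\le\lceil\log\log(Ln)\rceil$. We have $l_k\ge c_1$. At each step $i<k$, an eigenvalue above 1 does not increase, and one in $[s_i,1]$ is mapped to at most $1+C_1$. Thus $D_k\le(1+C_1)/c_1$. Apply (6).

**Lower bound.** Each step has the form $x\mapsto dJ(x/\tau)$ with $d,\tau>0$. It maps an interval with endpoint ratio $D$ onto one with ratio $D'\ge J(\sqrt D)$. If $\tau$ is in the interval, this follows by looking at the farther endpoint. Otherwise it follows from $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$. Hence $4D'\ge\sqrt{4D}$.

The interval $[x_{0,1},x_{0,n}]$ has ratio at least $n/L^2$, and consecutive eigenvalues have ratio at most $2L^2$. If the residual is at most $1/2$ after $k$ steps, the Lipschitz property bounds the ratio of the image interval by $8L^4$. Thus $32L^4\ge(4n/L^2)^{2^{-k}}$, which gives the bound. ∎

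### A.5 Proof of Theorem 4(a)

If $N=0$ then $T=0$, so assume $N\ge1$. Write $z_i=z(x_i)$ and define
$$E=\sum_i|z_i|^2,\qquad \Phi=-\sum_i\ln(1-|z_i|^2),\qquad g_i=\frac{t|x_i-1|^2}{|x_i+t|^2},\qquad g=\sum_ig_i.$$
By (2), $E$ is nonincreasing, and each step decreases $\Phi$ by $\sum_i\ln(1+g_i)\ge\ln(1+g)$. Lemma 7(5) gives $|z_i|^2\le1-2^{-N-1}$, so $\Phi\le2(N+1)E$. It also gives $E\ge1/100$ before time $T$.

**Claim 3.** *We have $g\ge\min\{E/128,\sqrt{E/5}\}$.*

*Proof.* Both $g_i$ and $|z_i|$ are invariant under $(x_i,t)\mapsto(1/x_i,1/t)$. By Lemma 7(1), we may assume $t\le1$. Then $|x_i+t|\le|x_i+1|$, so
$$g_i\ge t|z_i|^2. \tag{8}$$
This settles the case $t\ge1/16$. Suppose $t<1/16$.

If some $|x_i|\le t$, then $g_i\ge(15/16)^2/(4t)\ge1/(5t)$. Together with $g\ge tE$, this gives $g^2\ge E/5$.

Otherwise, put $q_i=t/|x_i|^2$. Then $t^3/|x_i|^4\le q_i$, so $P(t)=0$ implies $W_0\le2\sum_iw_iq_i$. The indices with $q_i\le1/4$ contribute at most $W_0/2$ to the right side. The other indices have $|x_i|<1/2$, and hence $w_i\le2$ and $g_i\ge q_i/16$. Therefore
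$$E\le W_0\le4\sum_{q_i>1/4}w_iq_i\le128g. \qquad∎$$

Each step before time $T$ thus decreases $\Phi$ by at least $\ln(1+c\sqrt E)$. Initially $\Phi\le4Nn$, so there are $O(Nn/\log n)$ steps with $E>\sqrt n$. After these, $\Phi\le4N\sqrt n$, and $O(N\sqrt n)$ further steps suffice. This proves the first bound.

For the second, $|x_i|^{\pm1}\le(1+\rho)/(1-\rho)\le2^{N+2}$ at every step. Lemma 7(2) gives $\min\{t,1/t\}\ge c16^{-N}$. By (8) and its counterpart for $t>1$, each step multiplies $1-|z_i|^2$ by at least $1+c16^{-N}$ while $|z_i|>1/10$. This quantity starts at or above $2^{-N-1}$ and never exceeds 1, so there are $O(N16^N)$ such steps. ∎

### A.6 Proof of Theorem 4(b)

Let $m=2\lfloor n/4\rfloor\ge16$, $r=\lfloor N_0/(52\log n)\rfloor\ge1$ and $K=rm$. We construct $m$ eigenvalues of $S_k$ for $k=K,K-1,\dots,0$. The remaining eigenvalues are their conjugates and $n-2m$ ones. These only multiply (1) by 2, and they allow $A$ to be real and normal.

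Write $\mu_i=|x_i|^2$, $\theta_i=\operatorname{Re}x_i/|x_i|$ and $\Sigma=\sum_{i\le m}\mu_i$. At time $K$, take all $\theta_i=1/3$ and all $\mu_i=e^{-33r}/(1000m)$. We maintain
$$0<\theta_i\le1/3,\qquad \Sigma\le1/1000. \tag{9}$$
Primes denote the known values at time $k+1$.

**Preimages.** For $0<t<1$, the equation $f_t(x)=x'$ has two roots, with product $t$. Their moduli differ, since otherwise they would be conjugate and $x'$ would be real. There is therefore an *outer* root with $\mu>t$ and an *inner* root with $\mu<t$, each continuous in $t$.

The relations $\operatorname{Re}x'=\theta(|x|+t/|x|)/(1+t)$ and $|x'|\le(|x|+t/|x|)/(1+t)$ show that both roots have $0<\theta\le\theta'$. Put $\gamma=1-2\theta^2\in[7/9,1]$. Then $(1+t)^2\mu'=\mu+t^2/\mu-2t\gamma$, so the outer root satisfies
$$\mu'+t/2\le\mu^{\rm out}\le(1+t)^2\mu'+2t. \tag{10}$$

**One backward step.** Among the $m/2$ indices with smallest $\mu_i'$, choose as *pivot* an index $p$ that has been the pivot least often so far. Let $\nu=\mu_p'$, so that $\nu\le2\Sigma'/m$. For
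$$t\in[\nu/(2m),\ 8\nu/m],$$
take the inner root at $p$ and the outer root at every other index. In this range $t\le1/16000$, all $\mu_i^{\rm out}\le0.002$, and $w_i=1+2\gamma_i\mu_i+\mu_i^2\in[1,1.01]$.

With $q_i=t/\mu_i$, the sum (1) for this configuration, evaluated at the same $t$, is the continuous function
$$Q(t)=\sum_{i\le m}w_i\big(tq_i^2+(1-t)\gamma_iq_i-1\big).$$
For $i\ne p$ we have $q_i<1$, so the $i$-th term lies in $[-1.01,\,q_i-1]$. For the pivot, $q_p=\mu_p^{\rm out}/t$. Hence $tq_p\le0.002$ and $\nu/t\le q_p\le1.01\nu/t+2$, and the pivot's term lies in $[0.75q_p-1,\,1.02q_p-1]$.

At the left endpoint $q_p\ge2m$, so
$$Q\ge1.5m-1-1.01(m-1)>0.$$
At the right endpoint, the pivot's term is at most $0.13m+1.04$. The $m/2$ indices with largest $\mu_i'$ have $q_i\le8/m$, and the remaining terms are nonpositive. So
$$Q\le0.13m+1.04+4-m/2<0.$$
Choose $t_k$ to be a zero of $Q$. By the uniqueness in Lemma 1, PRISM-Newton selects exactly this parameter on the resulting configuration.

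By (10) and $t\le16\Sigma'/m^2$,
$$\Sigma\le\Sigma'+(2m+1)t\le(1+33/m)\Sigma'.$$
Thus (9) holds for all $K$ steps. Since $w_i\ge1$ throughout, $T(A)>K\ge cnN_0/\log n$.

**The DB Newton count.** Consider $V_i=\mu_i^2\operatorname{Re}x_i$, and note that $\operatorname{Re}x_i\ge\operatorname{Re}x_i'/(1+q_i)$.

- For $i\ne p$, (10) gives $(\mu_i/\mu_i')^2\ge1+t/\mu_i'\ge1+q_i$. Hence $V_i\ge V_i'$.
- For the pivot, $1+q_p\le3m$ and $\mu_p=t/q_p\ge\nu/(6m^2)$. Hence $V_p\ge V_p'/(108m^5)\ge m^{-7}V_p'$.

At each step, the $m/2$ candidates have together been pivots fewer than $K$ times. No index is therefore the pivot more than $2r$ times. Using $m\ge16$,
$$\operatorname{Re}x_{0,i}\ge V_{0,i}\ge\frac{m^{-14r}}3\left(\frac{e^{-33r}}{1000m}\right)^{5/2}\ge m^{-51r}.$$
Finally, $1-|z(x)|\ge2\operatorname{Re}x/|1+x|^2\ge\operatorname{Re}x$ for these eigenvalues. Lemma 7(5) gives $N(A)\le51r\log m+3\le N_0$. ∎

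### A.7 Proof of Theorem 5

**Part (a).** Let $\delta=1/m$. The eigenvalues of $S_0$ are $\delta+\mathrm ij\delta$. They have modulus at most 1 and satisfy $1-|z|\ge\delta/2$, so $N\le\log m+4$.

Write $a_k(y)+\mathrm ib_k(y)$ for the image of $\delta+\mathrm iy$ after $k$ steps, and let $y_*=1-\delta$. One step maps $x=a+\mathrm ib$ to $a'+\mathrm ib'$, where
$$a'=a\left(1-\alpha+\frac\alpha{|x|^2}\right),\qquad b'=b\left(1-\alpha-\frac\alpha{|x|^2}\right).$$
If $b>0$, then $b'\le b$ and $a'b'\le ab$. If $b\in[1/2,1]$, then $b'\ge b-\frac52\alpha$.

Suppose $K\le\frac1{32}\sqrt{m/B}$. We prove the following by induction for $k\le K$:

1. $\alpha_i\le5\sqrt{B\delta}$ for all $i<k$.
2. There is $y_k\in[0,y_*]$ with $b_k(y_k)=\sqrt\delta$, such that $b_k\ge\sqrt\delta$ and $a_kb_k\le\delta$ on $[y_k,y_*]$.

For $k=0$, take $y_0=\sqrt\delta$.

Given statement 2, the point $x=a_k(y_k)+\mathrm ib_k(y_k)$ has $|x|\le\sqrt{2\delta}$. Some eigenvalue of $S_0$ lies within $\delta/2$ of $\delta+\mathrm iy_k$. Let $v$ be its image after $k$ steps. By the Schwarz–Pick lemma, holomorphic self-maps of the right half-plane do not increase $|v-x|/|v+\bar x|$. This ratio is initially at most $1/4$. Hence
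$$|v|\le\tfrac53|x|\le2.4\sqrt\delta\le0.6. \tag{11}$$

If $k<K$, then $\sqrt B\ge\alpha_k/|v|-|v|$, so $\alpha_k\le5\sqrt{B\delta}$. It follows that $\sum_{i\le k}\alpha_i\le5/32$. Applying the bound on $b'$ step by step,
$$b_{k+1}(y_*)\ge\tfrac{15}{16}-\tfrac52\cdot\tfrac5{32}>\tfrac12>\sqrt\delta .$$
Since $b_{k+1}(y_k)\le\sqrt\delta$, there is a largest $y_{k+1}\in[y_k,y_*]$ at which $b_{k+1}=\sqrt\delta$. This point satisfies statement 2, and the induction is complete.

At $k=K$, inequality (11) gives $\|R_K\|_2\ge0.64$, a contradiction. For the last assertion, $\|R_k\|_F\le\|R_0\|_F\le2\sqrt n$ permits $B=3\sqrt n$.

**Part (b).** Write $M_k=I+a_kU+b_kU^2$, with $a_0=a$ and $b_0=0$. Equation (3) gives
$$a_{k+1}=(1-2\alpha_k)a_k,\qquad b_{k+1}=(1-2\alpha_k)b_k+\alpha_k^2a_k^2 .$$
Two steps with $\alpha_k=1/2$ give $M_2=I$.

The residual hypothesis gives $|b_k|\le\sqrt2a$. Let $h\le K$ be the first index with $a_h<a/2$. For $k<h$, we have $\alpha_k^2a^2/4\le|b_k|+|b_{k+1}|\le3a$, so $\alpha_k\le1/4$. Hence $a_h\ge a/4$, and
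$$6\ge\frac{b_h}{a_h}=\sum_{k<h}\frac{\alpha_k^2a_k}{1-2\alpha_k}\ge\frac a2\sum_{k<h}\alpha_k^2 .$$
On the other hand, $\prod_{k<h}(1-2\alpha_k)<1/2$ implies $\sum_{k<h}\alpha_k>1/4$. The Cauchy–Schwarz inequality gives $h\ge a/192$. ∎

### A.8 Proof of Corollary 6

Convergence follows as in Section A.2, because $t_k=1$ eventually.

Inequalities (5) and (6) also hold for steps with $t_k=1$. Apart from these inequalities, the proof of Theorem 2(b) uses only the first $\lceil\log\log\kappa\rceil$ steps. This number is at most $k_0$ for the smallest admissible value $\kappa=\max\{4,\|A^{-1}\|_2\}$.

The proof of Theorem 3 uses at most $\lceil\log\log(Ln)\rceil$ fitted steps. If $n\ge L^3$, this is at most $k_0$, since $\|A^{-1}\|_F\ge n^2/L^2\ge Ln$. If $n<L^3$, apply (6) with $D_0\le L^4$.

For normal $A$, the fitted steps do not increase any $|z_i|$. After $N+2$ further Newton steps, $|z_i|\le\rho^{2^{N+2}}\le1/16$, so Lemma 7(5) applies. The bound on $k_0$ follows from $\|A^{-1}\|_F\le\sqrt n\,4^{N+2}$. ∎
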